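# Note on optimal orders of fully non-centred data augmentation for the Bernoulli model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bernoulli model with the uniform prior and all its fully non-centred data augmentations. In these, each observation is a fixed measurable function of the parameter and of its own latent variable, and the latent variables are i.i.d. with a fixed law. The threshold augmentation studied by Kamatani needs order $n$ iterations for sample size $n$. We construct an augmentation with relaxation time $O(n/\log n)$ for all data, and prove that none has mean relaxation time $O(n/(\log n)^{1+\delta})$ with $\delta>0$. More precisely, a product $r_n$ of powers of $n$ and of its iterated logarithms is attainable if and only if $\sum r_n/n^2=\infty$. In contrast, under a stationary start, a nondecreasing sequence is attainable as an order of local weak consistency if and only if it diverges.

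## 1 Introduction

The data augmentation (DA) procedure is a Markov chain Monte Carlo method for a posterior distribution $p(d\theta|x)$. One chooses an augmented model $p(dxdy|\theta)$ whose marginal is the model of interest, and repeats

$$\textbf{simulate } y\sim p(dy|x,\theta),\qquad \textbf{simulate } \theta\sim p(d\theta|x,y).\tag{1}$$

The number of iterations required depends on this choice. Kamatani [3, 5, 6] developed a large sample theory to compare choices, and applied it in [4] to the probit model without covariates, under the standard normal prior. After reparametrization, this is

$$x\sim\mathrm{Bernoulli}(\theta),\qquad \theta\sim U(0,1).\tag{2}$$

For a sample of size $n$, the usual regular augmentation is locally consistent, which means that any diverging number of iterations suffices. The threshold augmentation

$$y\sim U(0,1),\qquad x=1_{\{y\le\theta\}}\tag{3}$$

is locally degenerate, and it is locally weakly consistent of the order $n$ ([4], Propositions 5 and 6). The difference is attributed there to the support of (3), which moves with $\theta$.

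The same defect is present whenever the observation is written as a function of the parameter and a random seed,

$$y\sim\mu,\qquad x=g(y,\theta).\tag{4}$$

Here $(Y,\mu)$ is any probability space, and $g:Y\times(0,1)\to\{0,1\}$ is any measurable map with $\int g(y,\theta)\mu(dy)=\theta$. Each observation has its own independent seed, and $(\mu,g)$ does not depend on $n$. We call (4) a *fully non-centred model*, or a *non-centred model* for short. For the terminology see Papaspiliopoulos et al. [12]; Yu and Meng [16] speak of ancillary augmentation. In this note we determine how far the order $n$ can be improved within the class (4).

The earlier results known to us concern particular augmentations. Papaspiliopoulos et al. ([12], Examples 3.5 and 3.6) obtain a lower bound of order $n$ for thresholds, because the complete data locate $\theta$ within $O(1/n)$. Neal ([11], Section 3) gives the same reasoning for slice samplers with one auxiliary variable per observation. The recent bounds of Lee and Zhang [8] and Ascolani and Zanella [1] for probit regression treat the regular augmentation. The reasoning of [11, 12] does not extend to (4). Although $g(\cdot,\theta)$ and $g(\cdot,\theta')$ always differ on a set of measure at least $|\theta-\theta'|$, we shall see that the order $n$ can be beaten.

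Section 2 states the results. Section 3 proves the lower bounds, and Sections 4 and 5 construct models that match them.

## 2 Key properties

Write $x_n=\{x^1,\dots,x^n\}$ and $y_n=\{y^1,\dots,y^n\}$ for a sample from (4). The symbols $\mathbb P$ and $\mathbb E$ include integration over the prior. Let $n_1$ and $n_0$ count the ones and zeros in $x_n$. Then $n_1$ is uniform on $\{0,\dots,n\}$, and the posterior is $\mathrm{Beta}(n_1+1,n_0+1)$. Its mean is $\hat\theta_n=(n_1+1)/(n+2)$ and its variance is $v_n/(n+3)$, where $v_n=\hat\theta_n(1-\hat\theta_n)$.

Let $\theta_0,\theta_1,\dots$ be the output of (1). As in [4], we always assume the stationarity condition $\theta_0\sim p(d\theta|x_n)$. Put

$$I_n=\int\psi(\sqrt n(\theta-\hat\theta_n))\,p(d\theta|x_n),\qquad I_{n,m}=\frac1m\sum_{i=0}^{m-1}\psi(\sqrt n(\theta_i-\hat\theta_n)).$$

**Definition 1 (Order of weak consistency [3, 4])**
A nondecreasing positive sequence $d_n'$ is an order of local weak consistency if

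$$I_n-I_{n,m_n}=o_{\mathbb P}(1)\tag{5}$$

whenever $\psi$ is bounded and continuous and $m_n/d_n'\to\infty$. The procedure is locally degenerate if $\sqrt n|\theta_1-\theta_0|=o_{\mathbb P}(1)$.

Given $x_n$, the transition operator of (1) is self-adjoint and positive (Liu et al. [9]). Its Dirichlet form is

$$\mathcal E_n(f)=\mathbb E[\mathrm{Var}(f(\theta)|x_n,y_n)|x_n]=\tfrac12\mathbb E[(f(\theta_1)-f(\theta_0))^2|x_n].$$

**Definition 2 (Relaxation time)**
The relaxation time $\tau(x_n)\in[1,\infty]$ is the inverse spectral gap, that is, the least constant such that all square integrable $f$ satisfy

$$\mathrm{Var}(f(\theta)|x_n)\le\tau(x_n)\,\mathcal E_n(f).\tag{6}$$

By the spectral theorem,

$$\mathrm{Var}\Big(\frac1m\sum_{i<m}f(\theta_i)\Big|x_n\Big)\le\frac{2\tau(x_n)}m\mathrm{Var}(f(\theta)|x_n).\tag{7}$$

Hence a bound on the relaxation time is also an order of local weak consistency. Let $L_0(n)=n$ and $L_k(n)=\log L_{k-1}(n)$ for large $n$.

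**Theorem 3**
*Let $r_n=n^{b_0}L_1(n)^{b_1}\cdots L_k(n)^{b_k}$ for large $n$, where $k\ge1$ and the $b_i$ are real. For the model (2), the following are equivalent.*

1. *Some non-centred model satisfies $\max_{x_n}\tau(x_n)=O(r_n)$.*
2. *Some non-centred model satisfies $\mathbb E[\tau(x_n)]=O(r_n)$.*
3. *$\sum_n r_n/n^2=\infty$.*

For example, $n/(\log n\,\log\log n)$ is attainable and $n/(\log n\,(\log\log n)^{1+\delta})$ is not, for any $\delta>0$. Definition 1 ignores rare data and uses only continuous test functions. For it the answer is very different.

**Theorem 4**
*For the model (2), a nondecreasing positive sequence $d_n'$ is an order of local weak consistency of some non-centred model if and only if $d_n'\to\infty$.*

Below, $c$ and $C$ are positive absolute constants which may change from line to line.

## 3 Lower bounds

Fix a non-centred model. We compare what the observed data and the complete data say about $g(\cdot,\theta)$, using

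$$T_n=\mathbb E\int\mathrm{Var}(g(y,\theta)|x_n)\,\mu(dy),\qquad \epsilon_n=\mathbb E\int\mathrm{Var}(g(y,\theta)|x_n,y_n)\,\mu(dy).$$

Both sequences are nonincreasing. Since $\theta$ is almost surely a function of $x^1,x^2,\dots$, martingale convergence gives $\epsilon_n\le T_n\to0$. The sequence $2\epsilon_n$ is the learning curve of the Gibbs algorithm in Haussler et al. [2].

We start with sample splitting, a familiar device for estimating the area of a set (see Korostelev and Tsybakov [7]). For $1\le N<n$, let $\bar x$ be the mean of $x^{N+1},\dots,x^n$, and put

$$\hat g(y)=\mathbb E[g(y,\theta)|x_N,y_N],\qquad e(y)=g(y,\theta)-\hat g(y),$$

$$W=\frac{(n-N)(\bar x-\theta)^2}{\theta(1-\theta)}+\frac{\bar x}\theta+\frac{1-\bar x}{1-\theta}.$$

**Lemma 5**
*Let $\phi$ be a bounded measurable function on $Y$, possibly depending on $x_n$, and let $F(\theta)=\int\phi(y)g(y,\theta)\mu(dy)$. Then*

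$$\mathcal E_n(F)\le\frac1{n-N}\int\phi(y)^2\,\mathbb E[We(y)^2|x_n]\,\mu(dy).\tag{8}$$

**Proof** The estimator

$$\hat F=\mu(\phi\hat g)+\frac1{n-N}\sum_{i>N}\phi(y^i)(x^i-\hat g(y^i))$$

is a function of $(x_n,y_n)$, so $\mathcal E_n(F)\le\mathbb E[(\hat F-F)^2|x_n]$. With $h=\phi e$, we have $\hat F-F=(n-N)^{-1}\sum_{i>N}h(y^i)-\mu(h)$.

Condition on $(\theta,x_n,y_N)$. The $y^i$ with $i>N$ are then independent with laws $\mu_{x^i}$, where $\mu_x=\mu(\cdot\,|\,g(\cdot,\theta)=x)$. So $\hat F-F$ has mean $(\bar x-\theta)(\mu_1(h)-\mu_0(h))$ and variance at most $(\bar x\mu_1(h^2)+(1-\bar x)\mu_0(h^2))/(n-N)$. The claim follows because each of

$$\theta(1-\theta)(\mu_1(h)-\mu_0(h))^2,\qquad\theta\mu_1(h^2),\qquad(1-\theta)\mu_0(h^2)$$

is at most $\mu(h^2)$. ∎

**Proposition 6**
*Every non-centred model is locally degenerate and satisfies $\mathbb E[\tau(x_n)]\ge c/\epsilon_{[n/2]}$ for $n\ge2$. Each of its orders of local weak consistency satisfies $\liminf_n d_n'\epsilon_{[n/2]}>0$.*

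**Proof** Take $\phi=1$ and $N=[n/2]$ in (8). Since $\mathbb E[W|\theta,x_N,y_N]=3$,

$$\mathbb E[(\theta_1-\theta_0)^2]\le12\epsilon_{[n/2]}/n.\tag{9}$$

This proves degeneracy. By (6) and the Cauchy–Schwarz inequality,

$$c/n\le\big(\mathbb E[\mathrm{Var}(\theta|x_n)^{1/2}]\big)^2\le\mathbb E[\tau(x_n)]\cdot6\epsilon_{[n/2]}/n.$$

Suppose that $d_n'\epsilon_{[n/2]}\to0$ along a subsequence. Choose $m_n$ with $m_n/d_n'\to\infty$ such that $m_n\epsilon_{[n/2]}\to0$ along it, and let $\psi=\arctan$. The spectral theorem gives $\mathbb E[(\theta_i-\theta_0)^2]\le i\,\mathbb E[(\theta_1-\theta_0)^2]$. Hence (9) yields $I_{n,m_n}-I_{n,1}=o_{\mathbb P}(1)$ along the subsequence. By asymptotic normality of the posterior, $I_n\to0$ in probability, whereas $I_{n,1}$ has a nondegenerate limit law. This contradicts (5). ∎

For the model (3), $\theta_0$ and $\theta_1$ lie in the same spacing of $y_n$, so $\epsilon_n=\frac12\mathbb E|\theta_1-\theta_0|\le1/(n+2)$. The order $n$ in [4] is therefore sharp for that model.

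For a general model we have no rate for $\epsilon_n$. We show that a small relaxation time would force one, by playing two inequalities against each other. The first is an entropy argument of the type used in [2].

**Lemma 7**
*For all $m,n\ge1$, we have $\epsilon_n\le n^{-1}\log(m+1)+\sqrt{T_m}$.*

**Proof** Let $H$ denote entropy in bits. A Bernoulli variable with variance $v$ has entropy between $4v$ and $2\sqrt v$. By the chain rule, $H(x_n|y_n)\ge4\sum_{i<n}\epsilon_i\ge4n\epsilon_n$. Let $\nu$ be the number of ones in $m$ further observations with the same $\theta$. Then

$$H(x_n|y_n)\le H(\nu)+\sum_{i=1}^nH(x^i|y^i,\nu)\le\log_2(m+1)+2n\sqrt{T_m},$$

by sufficiency of $\nu$ and Jensen's inequality. ∎

Put $S_n=\sum_{m\ge n}\mathbb E[\tau(x_m)]/m^2$.

**Lemma 8**
*For $N\ge2$ and $0<\eta\le1$,*

$$T_{N^4}\le C\sqrt\eta\,S_{N^4}+CN^{-2}+1_{\{\eta<1\}}\,\epsilon_N/\eta.\tag{10}$$

**Proof** The martingale $M_n(y)=\mathbb E[g(y,\theta)|x_n]$ converges to $g(y,\theta)$. Since $x^{n+1}$ is binary with conditional variance $v_n$,

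$$\mathbb E[(M_{n+1}(y)-M_n(y))^2|x_n]=D_n(y)^2,\qquad D_n(y):=\mathrm{Cov}(g(y,\theta),\theta|x_n)/\sqrt{v_n}.$$

Therefore $T_{N^4}=\sum_{n\ge N^4}\mathbb E\int D_n^2\,d\mu$. Keep $N$ fixed in the definition of $e$, and consider the martingale $R_n(y)=\mathbb E[e(y)^2|x_n]\le1$. We bound three parts of the sum.

*(i) The part with $\min(n_0,n_1)<\sqrt n$.* This event has probability at most $C/\sqrt n$, and $D_n^2\le1/n$. Its contribution is at most $CN^{-2}$.

*(ii) The part with $R_n(y)>\eta$.* It is empty if $\eta=1$. Otherwise fix $y$, and let $\sigma$ be the first $n\ge N^4$ with $R_n(y)>\eta$. By Doob's inequality,

$$\mathbb E\sum_{n\ge\sigma}D_n(y)^2=\mathbb E[(g(y,\theta)-M_\sigma(y))^2;\sigma<\infty]\le\mathbb P(\sigma<\infty)\le\mathbb E[e(y)^2]/\eta.$$

Integration over $y$ gives $\epsilon_N/\eta$.

*(iii) The rest.* Here $n_0,n_1\ge4$ and $v_n\ge c/\sqrt n$. Also $|\bar x-\hat\theta_n|\le(N+2)/(n+2)$, so both $|\bar x-\hat\theta_n|$ and $n(\bar x-\hat\theta_n)^2$ are at most $Cv_n$. Hence

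$$W\le C\Big(1+\frac{n(\theta-\hat\theta_n)^2}{v_n}\Big)\Big(\frac{\hat\theta_n}\theta+\frac{1-\hat\theta_n}{1-\theta}\Big).$$

Both factors have bounded fourth posterior moments. For the first, use moment comparison for log-concave laws. For the second, use $\mathbb E[\theta^{-4}|x_n]=\prod_{l=0}^3(n+1-l)/(n_1-l)$ and its counterpart for $1-\theta$. Thus $\mathbb E[W^2|x_n]\le C$. Since $|e|\le1$, this gives $\mathbb E[We(y)^2|x_n]\le C\sqrt{R_n(y)}$.

Apply (6) and (8) with $\phi=D_n1_{\{R_n\le\eta\}}$. We obtain

$$\mu(\phi^2)^2=\frac{\mathrm{Cov}(F(\theta),\theta|x_n)^2}{v_n}\le\frac{\mathrm{Var}(F(\theta)|x_n)}{n+3}\le\frac{C\sqrt\eta\,\tau(x_n)}{n^2}\mu(\phi^2).$$

So $\mu(\phi^2)\le C\sqrt\eta\,\tau(x_n)/n^2$, and this part contributes at most $C\sqrt\eta\,S_{N^4}$. ∎

**Proposition 9**
*For every non-centred model and every $k\ge1$, we have $\limsup_n L_k(n)S_n=\infty$.*

**Proof** Suppose that $S_n=O(1/L_k(n))$. Say that a sequence has *type $l$* if it is $O(L_l(n)^{-a})$ for some $a>0$. By monotonicity and (10) with $\eta=1$, the sequence $T$ has type $k$.

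Assume that $T$ has type $l\ge1$. Lemma 7 with $m=\lceil\exp\sqrt n\,\rceil$ gives $\epsilon_n=O(L_{l-1}(n)^{-a})$ for some $a>0$. Then (10) with $\eta=L_{l-1}(N)^{-a/2}$ shows that $T$ has type $l-1$.

After $k$ such steps, $T$ has type $0$. Lemma 7, with $m$ a large power of $n$, now gives $\epsilon_n=O(n^{-1}\log n)$. By Proposition 6, $\mathbb E[\tau(x_n)]$ is at least a constant multiple of $n/\log n$. Hence $S_n=\infty$, a contradiction. ∎

## 4 A model built on the Peano curve

### 4.1 A gluing lemma

Let $\theta\sim\pi$, and let an observation $o$ be drawn from a kernel given $\theta$. Write

$$\mathcal E_\pi(f)=\mathbb E[\mathrm{Var}(f(\theta)|o)]=\inf_h\mathbb E[(f(\theta)-h(o))^2].\tag{11}$$

If $\pi$ is uniform on $Q$, we write $\mathcal E_Q$ and $\mathrm{Var}_Q$. The last expression in (11) is monotone, homogeneous and superadditive in the joint measure of $(\theta,o)$. It decreases when more is observed. Also $\mathcal E_\pi^{1/2}$ is a seminorm bounded by the $L^2$ norm.

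Suppose that the kernel has densities $q_\theta$, continuously differentiable in $\theta$, with Fisher information at most $J$ on an interval $Q$. Since $\int|\partial_\theta q_\theta|\le\sqrt J$,

$$\int\inf_{\theta\in Q}q_\theta\ge1-|Q|\sqrt J.\tag{12}$$

A *pair of level $j$* is a union of two adjacent triadic intervals of length $3^{-j}$. A pair $Q$ is *interior* to an open interval $U$ if its distance from $U^c$ is at least $|Q|$. The next lemma is a decomposition argument in the spirit of Madras and Randall [10].

**Lemma 10**
*Let $\pi$ be a smooth positive log-concave density on an open interval $U\subset(0,1)$, with variance at most $s^2$. Suppose that $\mathrm{Var}_Q\le\rho\,\mathcal E_Q$ for every interior pair $Q$ with $|Q|\le h$. Then $\mathrm{Var}_\pi\le C\rho(1+s^2/h^2)\mathcal E_\pi$. In particular, if the kernel has Fisher information at most $J$ on $U$ as above, then*

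$$\mathrm{Var}_\pi\le C(1+s^2J)\,\mathcal E_\pi.\tag{13}$$

**Proof** Let $\Pi$ be the distribution function of $\pi$. Let $\vartheta:\mathbf R\to U$ be the increasing map which carries the density $\frac12e^{-|t|}$ to $\pi$. Then

$$\vartheta'(t)=\frac{e^{-|t|}}{2\pi(\vartheta(t))}=\frac{\min(\Pi,1-\Pi)}{\pi}(\vartheta(t)).$$

Bounding $\log\pi$ by a tangent line gives $|\pi'|\min(\Pi,1-\Pi)\le\pi^2$. So $\log\pi\circ\vartheta$ is 1-Lipschitz. Consequently $\log\vartheta'$ is 2-Lipschitz and is largest at $0$. Considering only $|t|\le1$ shows that $s^2\ge c\,\vartheta'(0)^2$, and hence $\vartheta'\le Cs$.

Let $\eta=c\min(1,h/s)$ with $c$ small, and let $P_m=\vartheta([m\eta,(m+1)\eta))$ for $m\in\mathbf Z$. Cover $P_m\cup P_{m+1}$ by a pair $Q_m$ at most six times as long. Then $|Q_m|\le h$, and the $|Q_m|$-neighbourhood of $Q_m$ lies in $\vartheta([m\eta-C\eta,m\eta+C\eta])$ with $C\eta\le1$. Thus the $Q_m$ are interior and have bounded overlap, and $\pi$ varies by a bounded factor on each of them.

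Let $f_m$ be the $\pi$-mean of $f$ on $P_m$. For $m>0$, the Cauchy–Schwarz inequality gives

$$(f_m-f_0)^2\le C\eta^{-1}\sum_{0\le l<m}e^{\eta(m-l)/2}(f_{l+1}-f_l)^2,$$

and similarly for $m<0$. Since $\pi(P_m)$ is comparable to $\eta e^{-\eta|m|}$,

$$\begin{aligned}\mathrm{Var}_\pi(f)&\le\sum_m\int_{P_m}(f-f_m)^2d\pi+C\eta^{-2}\sum_m\pi(P_m)(f_{m+1}-f_m)^2\\&\le C\eta^{-2}\sum_m\pi(Q_m)\mathrm{Var}_{Q_m}(f).\end{aligned}$$

Now use the hypothesis, together with $\sum_m\pi(Q_m)\mathcal E_{Q_m}\le C\mathcal E_\pi$, which follows from superadditivity and monotonicity. For (13), note that (12) allows $\rho=2$ and $h=1/(2\sqrt J)$. ∎

### 4.2 The model

We use an infinite-dimensional form of the curve of Peano [13]. The independence of the coordinates of such curves goes back to Steinhaus [15].

Write $\theta=\sum_mt_m3^{-m}$ in base three. Position $m$ *belongs to* $i$ if $m=2^b(2i-1)$ for some $b\ge0$. If $m$ belongs to $i$, add up the earlier digits whose positions do not belong to $i$. Set $t_m'=t_m$ if this sum is even, and $t_m'=2-t_m$ otherwise. Define

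$$Z_i=Z_i(\theta)=\sum_{b\ge0}t'_{2^b(2i-1)}3^{-b-1}\qquad(i\ge1).$$

**Lemma 11**
*Outside a null set, $Z_1,\dots,Z_m$ determine $t_1,\dots,t_m$. If $\theta$ is uniform on a pair of level $j$, then the $Z_i$ are independent and uniform on intervals. Their lengths satisfy $\ell_i^2\le32(i/j)^3$, and $\ell_i=1$ for $i>j$.*

**Proof** The map $(t_1,\dots,t_m)\mapsto(t_1',\dots,t_m')$ is a triangular bijection. This proves the first claim. It also shows that the uniform law on a triadic interval of length $3^{-j}$ is carried to the uniform law on a box with sides $3^{-b_i}$. Here $b_i$ counts the positions up to $j$ which belong to $i$.

Two adjacent intervals have digits $(\dots,t,2,\dots,2)$ and $(\dots,t+1,0,\dots,0)$, with a common prefix. Let the position of $t$ belong to $i$. At a later position not belonging to $i$, the parity differs between the two words, so the digit $t'$ is the same. At the positions belonging to $i$, from that of $t$ onwards, the digits of both words are either all kept or all reflected. So the two boxes are adjacent in coordinate $i$ and coincide in the others, and their union is a box.

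Finally, $2^{b_i}(2i-1)>j$ for every $i$, which gives $\ell_i^2\le4\cdot8^{-b_i}\le32(i/j)^3$. ∎

Let $1=a_1\ge a_2\ge\cdots$ be such that $i^2a_i$ is nondecreasing and $\sum a_i=\infty$. Put $N_0=0$, and let $N_k$ be the least integer with

$$A_k:=\sum_{N_{k-1}<i\le N_k}a_i\ge9^{N_{k-1}}.$$

Then $N_k\ge N_{k-1}+9^{N_{k-1}}$. We call $(N_{k-1},N_k]$ *block $k$*. For $i$ in block $k$, put $p_i=a_i/A_k\le9^{-N_{k-1}}$.

The seed is $y=(u,\iota_1,\iota_2,\dots)$ with independent components. Here $u\sim U(0,1)$, and $\iota_k$ takes the value $i$ in block $k$ with probability $p_i$. With $\langle\cdot\rangle$ denoting the fractional part, let

$$g(y,\theta)=1\Big\{\Big\langle u-\sum_{k\ge1}2^{-k}Z_{\iota_k}(\theta)\Big\rangle\le\theta\Big\}.\tag{14}$$

This is a non-centred model. It is (3) with the interval $[0,\theta]$ rotated by a random amount. The design has two aims. Each coordinate in an early block is read by only a fraction $p_i$ of the observations. The late blocks are so long that they act as fresh smooth noise, which hides the moving support.

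For a level $j\ge1$, define $K=K(j)\ge2$ by $N_{K-1}<3j\le N_K$. The lengths in Lemma 11 satisfy

$$\sup_ip_i\ell_i^2\le C(1+N_{K-2})9^{-N_{K-2}}a_j\le C2^{-8K}a_j.\tag{15}$$

Indeed, the two monotonicity assumptions give $a_i\ell_i^2\le32a_j\min(1,i/j)$. If $i>N_{K-2}$, its block has $A_k\ge9^{N_{K-2}}$. If $i\le N_{K-2}$, then $A_k\ge1$ and $i/j\le3N_{K-2}/N_{K-1}$.

Let $\zeta=U_1/2+U_2/4+U_3/8$ for independent standard uniform $U_l$. Its density is $C^1$, is positive inside its support, and vanishes quadratically at the ends. So its Fisher information for location is at most $\kappa^2$ for some absolute constant $\kappa\ge1$.

**Lemma 12**
*Let $Q$ be a pair of level $j$, interior to $(0,1)$, and assume*

$$4\kappa\,2^{K}3^{-j}\sqrt n\le1.\tag{16}$$

*For every $x_n$, the kernel $p(dy_n|x_n,\theta)$ of the model (14) satisfies $\mathrm{Var}_Q\le C(1+4^{-K}na_j)\,\mathcal E_Q$.*

**Proof** Note that $n\le9^j$. For each $r\le n$, the kernel draws the indices $\iota_k^r$ from their original laws. Independently it draws $v^r$, uniform on $(0,\theta)$ if $x^r=1$ and on $(\theta,1)$ if $x^r=0$. It then sets $u^r=\langle v^r+\sum_k2^{-k}Z_{\iota_k^r}\rangle$. Write $Z^*=(Z_i)_{i\le N_K}$.

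*Step 1: rounding $\theta$.* Let $[\alpha,\alpha+27^{-j})$ be the triadic interval of that length containing $\theta$. By Lemma 11, $\alpha$ is a function of $Z^*$. Modify the kernel by drawing $v^r$ uniformly from $(0,\alpha)$ or $(\alpha+27^{-j},1)$ instead, and write $\mathcal E'$ for the resulting form (11).

Since $\min(\theta,1-\theta)\ge2\cdot3^{-j}$, the old law of each $v^r$ dominates $1-1/(2n)$ times the new one. Hence $\mathcal E_Q\ge\mathcal E'/2$. We use the modified kernel from now on.

*Step 2: the late coordinates.* Write $f=f_0+f_1$ with $f_0=\mathbb E[f|Z^*]$. Let $f=\sum_Sf_S$ be the Hoeffding decomposition in the independent variables $Z_i$, indexed by finite sets $S$.

Suppose that we also observe $Z^*$, all $v^r$, and every $Z_i$ whose index occurs among the $\iota_k^r$. The remaining coordinates are still independent and uniform. So the conditional expectation of $f$ is the sum of those $f_S$ whose coordinates are all observed. A given $i>N_K$ occurs with probability at most $np_i\le1/2$. It follows that

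$$\|f_1\|^2\le2\mathcal E'(f),\qquad\mathcal E'(f_0)\le2\mathcal E'(f)+2\|f_1\|^2\le6\mathcal E'(f).$$

It remains to show that $\mathrm{Var}_Q(f_0)\le C(1+4^{-K}na_j)\mathcal E'(f_0)$.

*Step 3: late coordinates as noise.* Let $\Omega$ be the event that $\iota_k^1,\dots,\iota_k^n$ are distinct for every $k>K$. Then $\mathbb P(\Omega^c)\le n^29^{-N_K}\le1/9$. By monotonicity of (11), we may condition on $\Omega$ at the cost of a factor $9/8$. Given $\Omega$, the variables

$$\zeta_k^r=\sum_{l=1}^32^{-l}Z_{\iota^r_{K+3k+l}}\qquad(0\le k\le K,\ r\le n)$$

are independent copies of $\zeta$. They are independent of $Z^*$, the $v^r$, the indices, and the coordinates beyond block $4K+3$. Put

$$o_0^r=v^r+2^{-K}\zeta_0^r,\qquad o_k^r=Z_{\iota_k^r}+2^{-K-2k}\zeta_k^r\quad(1\le k\le K).$$

Then

$$u^r=\Big\langle o_0^r+\sum_{k=1}^K2^{-k}o_k^r+\sum_{k>4K+3}2^{-k}Z_{\iota_k^r}\Big\rangle.$$

The form can only decrease if we observe all the $o_k^r$, the indices and the last sums. The last sums and the indices with $k>K$ are independent of $Z^*$ and the other observations, so they can be discarded.

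Write $v^r=\alpha w^r$ if $x^r=1$ and $v^r=1-(1-\alpha-27^{-j})w^r$ if $x^r=0$, with $w^r$ standard uniform, and observe the $w^r$ as well. Given $Z^*$, the vector $(w^r,o_0^r)_{r\le n}$ is independent of the other observations. Its law depends only on $\alpha\in Q$, with Fisher information at most $n4^K\kappa^2$. By (12) and (16), these laws have a common minorant of mass $1/2$. So this vector can also be discarded, at the cost of a factor $2$. We conclude that

$$\mathcal E'(f_0)\ge c\,\mathbb E\big[\mathrm{Var}\big(f_0\,\big|\,\iota_k^r,o_k^r;\ 1\le k\le K,\ r\le n\big)\big].$$

*Step 4: the early coordinates.* Fix the indices. Each $Z_i$ with $i\le N_K$ is now observed separately, say $m_i$ times, with Fisher information at most $m_i64^K\kappa^2$. By (13), the DA operator of this one-coordinate experiment has spectral gap at least

$$\gamma_i=c/(1+64^Km_i\ell_i^2).$$

The DA operator for $Z^*$ is the tensor product of these operators. It preserves each Hoeffding component, and has norm at most $1-\gamma_i$ on any component with $i\in S$. Now average over the indices. Since $\mathbb E[m_i]=np_i$, Jensen's inequality and (15) give

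$$\mathcal E'(f_0)\ge c\min_i\mathbb E[\gamma_i]\,\mathrm{Var}_Q(f_0)\ge\frac{c\,\mathrm{Var}_Q(f_0)}{1+4^{-K}na_j},$$

as required. ∎

**Proposition 13**
*The model (14) satisfies $\tau(x_n)\le Cna_{\lceil\log n\rceil}$ for all $n\ge2$ and all $x_n$.*

**Proof** Since $K(j+1)\le K(j)+1$, the sequence $2^{K(j)}3^{-j}$ decreases to zero. Let $j$ be the least level satisfying (16), and let $K=K(j)$. Then $j\ge2$, and minimality gives $9^j\le C4^Kn$.

Lemma 12 applies at all levels from $j$ on, and its bound is nonincreasing in the level. Apply Lemma 10 to the posterior with $s^2=1/n$ and $h=2\cdot3^{-j}$. This gives

$$\tau(x_n)\le C4^K(1+4^{-K}na_j)=C(4^K+na_j).$$

We have $4^K\le CN_{K-1}\le Cj$ and $a_j\ge j^{-2}$. Hence $na_j\ge c9^j/j^3\ge c4^K$. Finally, $j\ge\log n/\log9$, so the monotonicity assumptions give $a_j\le Ca_{\lceil\log n\rceil}$. ∎

**Proof of Theorem 3** Clearly 1 implies 2.

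If $\sum r_n/n^2<\infty$, Bertrand's test shows that $r_n=O\big(n/(L_1(n)\cdots L_k(n)L_{k+1}(n)^2)\big)$. Then 2 would give $S_n=O(1/L_{k+1}(n))$, contrary to Proposition 9. So 2 implies 3.

If the series diverges, the same test shows that $n/(L_1(n)\cdots L_k(n))=O(r_n)$. Take $a_i=1$ up to a large index $i_0$, and $a_i$ proportional to $1/(L_0(i)\cdots L_{k-1}(i))$ for $i\ge i_0$. This sequence meets the assumptions of Section 4.2, and Proposition 13 gives 1. ∎

## 5 Orders of local weak consistency

The necessity in Theorem 4 follows from Proposition 6, because $\epsilon_n\to0$. For sufficiency, assume $d_n'\to\infty$ and put $m_n=\min(n,\lceil d_n'\rceil)$.

The seed $y$ now consists of a standard uniform variable $u$ and countably many further independent ones. In intermediate models we allow $g$ to take values in $[0,1]$, meaning that $x\sim\mathrm{Bernoulli}(g(y,\theta))$. We still require $\int g(y,\theta)\mu(dy)=\theta$. Let $\Delta_n(g)$ be the expected Kolmogorov distance between the posterior and the empirical distribution of $\theta_0,\dots,\theta_{m_n-1}$.

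Consider a finite partition of $[0,1)$ into intervals, called cells. We say that $g$ is *adapted* to it if $g$ uses finitely many coordinates of $y$, and the following hold for $\theta$ in each cell $B=[a,b)$.

- If $u\in B$, then $g(y,\theta)=(\theta-a)/(b-a)$.
- If $u\notin B$, then $g(y,\theta)\in\{0,1\}$, and this value does not depend on $\theta\in B$.

For instance, $g_0(y,\theta)=\theta$ is adapted to the trivial partition.

**Lemma 14**
*Let $g$ be adapted and let $B$ be a cell. Then $\limsup_n\sup_{g'}\Delta_n(g')\le|B|$, where $g'$ runs over all models which agree with $g$ for $\theta\notin B$.*

**Proof** Let $U$ be an open interval whose closure lies in the interior of another cell. On $U$, the kernel $p(dy_n|x_n,\theta)$ does not depend on $g'$. It is a product of the densities $g/\theta$ and $(1-g)/(1-\theta)$, which have fixed supports and bounded scores on $U$. Its Fisher information is therefore $O(n)$.

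If the true parameter lies in $U$, then $p(U^c|x_n)=o(1/n)$ almost surely. In that case the posterior restricted to $U$ has variance $O(1/n)$, and by (13) its DA chain has bounded relaxation time. Apply (7) to the indicators of half-lines at finitely many quantiles. This shows that the Kolmogorov distance for the restricted chain tends to zero in conditional mean.

The restricted chain is obtained from the chain for $g'$ by conditioning each draw of $\theta$ on $U$. So the two can be coupled to agree until the chain for $g'$ leaves $U$. By stationarity, this happens among the first $m_n$ states with probability at most $m_np(U^c|x_n)\to0$. To finish, exhaust the cells other than $B$ by such intervals $U$. ∎

Next we refine an adapted model $g$. Split a cell $B$ into $M\ge2$ consecutive equal cells $B_1,\dots,B_M$, and let $w_1,\dots,w_M$ be unused coordinates of the seed. For $\theta\in B_l$, put

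$$g^M(y,\theta)=\begin{cases}(\theta-\inf B_l)/|B_l|&\text{if }u\in B_l,\\ 1_{\{w_l\le(l-1)/(M-1)\}}&\text{if }u\in B\setminus B_l.\end{cases}$$

In all other cases put $g^M=g$. The set $\{u\in B\}$ still contributes $\theta-\inf B$ to the mean. So $g^M$ is a model, and it is adapted to the finer partition.

Each new cell simulates the data with its own random numbers, as in the rejection scheme of Rubin [14]. For this reason a fine splitting is almost invisible at a fixed sample size.

**Lemma 15**
*For fixed $n$, $\Delta_n(g^M)\to\Delta_n(g)$ as $M\to\infty$. Moreover $\Delta_n$ is continuous under almost everywhere convergence of models.*

**Proof** Fix $x_n$. Let $\Lambda(\theta)=\prod_ig(y^i,\theta)^{x^i}(1-g(y^i,\theta))^{1-x^i}$ and $\bar\Lambda=\int_0^1\Lambda(\theta)d\theta$. The joint density of $(x_n,\theta_0,\theta_1)$ is

$$k(\theta,\theta')=\int_{\{\bar\Lambda>0\}}\frac{\Lambda(\theta)\Lambda(\theta')}{\bar\Lambda}\,d\mu^{\otimes n}.\tag{17}$$

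Its total mass and its marginals are the same for every model. It is enough to show that the lower limit of the approximating densities is at least $k$ almost everywhere. Scheffé's lemma then gives convergence in $L^1$, and hence the laws of the first $m_n$ states converge in total variation. For the second claim, the required bound follows directly from Fatou's lemma.

For the first claim, let $\mathbb E'$ and $\mathbb P'$ refer to the new coordinates only. The values of $\Lambda^M\in[0,1]$ on different new cells are independent under $\mathbb P'$. Also $\mathbb E'[\Lambda^M(\theta)]\to\Lambda(\theta)$ for $\theta\notin\{u^1,\dots,u^n\}$. Thus $\bar\Lambda^M$ has variance at most $1/M$, and it tends to $\bar\Lambda$ in $\mathbb P'$-probability. For distinct $\theta,\theta'$ outside $\{u^1,\dots,u^n\}$ and any $\delta>0$,

$$\mathbb E'\Big[\frac{\Lambda^M(\theta)\Lambda^M(\theta')}{\bar\Lambda^M}\Big]\ge\frac{\mathbb E'[\Lambda^M(\theta)\Lambda^M(\theta')]-\mathbb P'(\bar\Lambda^M>\bar\Lambda+\delta)}{\bar\Lambda+\delta}\longrightarrow\frac{\Lambda(\theta)\Lambda(\theta')}{\bar\Lambda+\delta},$$

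with the convention $0/0=0$. Let $\delta\to0$ and apply Fatou's lemma in (17). ∎

**Proof of Theorem 4** Starting from $g_0$, we obtain $g_{l+1}$ from $g_l$ by splitting a longest cell $B^{(l)}$, as follows.

First use Lemma 14 to choose $\nu_l>\nu_{l-1}$ (with $\nu_{-1}=0$) such that $\Delta_n(g_l^M)\le2|B^{(l)}|$ for all $n\ge\nu_l$ and all $M$. Then use Lemma 15 to choose $M$ so large that $g_{l+1}=g_l^M$ satisfies

$$|\Delta_n(g_{l+1})-\Delta_n(g_l)|\le2^{-l}\qquad(n<\nu_l).$$

Since we always split a longest cell, $|B^{(l)}|\to0$. Once $u$ and $\theta$ lie in different cells, $g_l(y,\theta)$ belongs to $\{0,1\}$ and never changes again. So $g_l$ converges off $\{u=\theta\}$ to a non-centred model $g$, which we set to zero on that set. For $\nu_l\le n<\nu_{l+1}$, Lemma 15 gives

$$\Delta_n(g)\le\Delta_n(g_{l+1})+\sum_{i>l}2^{-i}\le2|B^{(l)}|+2^{-l}.$$

Hence $\Delta_n(g)\to0$.

Finally, let $m_n'/d_n'\to\infty$, and cut a run of length $m_n'$ into blocks of length $m_n$. By stationarity, its expected Kolmogorov distance from the posterior is at most $\Delta_n(g)+m_n/m_n'\to0$. This distance is unchanged by the map $\theta\mapsto\sqrt n(\theta-\hat\theta_n)$, and the rescaled posteriors have uniformly bounded second moments. Approximating $\psi$ by step functions on compact sets gives (5) for the run length $m_n'$. ∎

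Thus the qualitative conclusion of [4] holds throughout the class (4), since every such procedure is locally degenerate. The size of the loss depends on the criterion. In the sense of Definition 1 it can be an arbitrarily slowly diverging factor. For the relaxation time, the order $n$ can be improved by a logarithm, but by no higher power of it. Both constructions count iterations only, and we make no claim about the cost of one iteration.
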